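# Estimating equations can nearly match any estimator: a dimension-free theory for the secondary analysis of case-control studies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Efficient secondary analysis under a mean model requires nonparametric regressions on all covariates. Existing methods simplify these regressions by working models, and their optimality depends on those models being right. We prove an optimality result that needs no such model. It applies to conditional moment models with a logistic component, including secondary analysis with unknown disease rate in its superpopulation form. We assume that the parameter has fixed dimension and is root-$N$ estimable from known instruments, that conditional fourth moments are bounded, and that the error density is bounded below near zero. Nothing is assumed about the number of covariates, or about smoothness of the error distribution in the covariates. We show that any estimator, used as a black box on a constant multiple of its sample size, yields an estimating equation whose variance exceeds the estimator's local maximum risk by at most a prescribed $\delta$. This gives one asymptotically normal estimator that comes within $\delta$ of the best of a large list of competitors. The comparison holds at every population and at the same sample size, except on a number of dyadic ranges of sample size that is bounded independently of the population and of the covariate dimension. The list can eventually include every estimator obeying a given polynomial time bound. The construction then runs in polynomial time, but is not intended for practical use.

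**MSC 2020 subject classifications:** 62G05, 62G20, 62C20.

**Keywords and phrases:** Case-control study, curse of dimensionality, local minimax risk, optimal instrument, oracle inequality, secondary analysis.

## 1. Introduction

Data from a case-control study are often reused to regress one recorded variable $Y$ on others, $X$. Because cases are oversampled, this secondary analysis has to account for the design. Lin and Zeng (2009) did so with a parametric error distribution, and Wei et al. (2013) with homoscedastic errors. Ma and Carroll (2016) specified only the regression mean, left the disease rate unknown, and derived the efficient score. That score contains several conditional expectations given $X$. To cope with multivariate $X$, Liang, Carroll and Ma (2018) modeled these expectations through a few linear indices and obtained a locally efficient estimator. They also raised the possibility of regularized and additive working models.

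Their work leads to a general question. If the efficient score cannot be estimated well at the available sample size, what is the best that can be done, and can it be done without choosing the right working model?

Classical theory does not answer this. The bound of Chamberlain (1987) can be attained when the population is fixed and $N\to\infty$ (Robinson, 1987; Newey, 1990). With many covariates, however, the required $N$ can be enormous, which is why Robins and Ritov (1997) argued for uniform asymptotics. One can select among estimating equations by their estimated variance (Rubin and van der Laan, 2008), or fit them by machine learning (Chen, Chen and Lewis, 2020). But while the classical bound is out of reach, these results leave open that a Bayes estimator, a penalized likelihood or some biased nonlinear procedure does much better than any estimating equation one could fit.

We show that, up to a constant factor in the sample size, this cannot happen. Our conditions are a parameter of fixed dimension that is strongly identified by known instruments, bounded conditional fourth moments, and a local lower bound on the error density. Risk means $N$ times the mean squared error, truncated and maximized over a root-$N$ neighborhood of the population.

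Theorem 1 converts an arbitrary estimator based on $n$ observations into an estimating equation whose variance is at most its risk plus $\delta$. The conversion uses $O(n)$ observations and polynomially many runs of the estimator, with constants free of the covariate dimension. Theorem 2 uses it to build one estimator, with uniformly valid Wald intervals, that is within $\delta$ of the best member of a list of competitors at every population. The comparison is at equal sample sizes, outside a bounded number of intervals $[2^j,2^{j+1})$. Proposition 2 shows that the same statement is false if the classical bound is the benchmark, even under a single-index model.

The closest earlier result is that of Klaassen (1987), who showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. We assume neither linearity nor regularity, and we control the sample size and the computation uniformly. Structure-agnostic theory (Balakrishnan, Kennedy and Wasserman, 2023; Gu, 2026) runs in the opposite direction: it starts from a given nuisance learner and finds the best resulting rate.

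Several of our tools are borrowed. That a bounded bias must be nearly flat somewhere is the idea of Hodges and Lehmann (1951), and in general form of Ekeland (1974). Our iteration resembles the boosting argument of Trevisan, Tulsiani and Vadhan (2009). The damping of higher-order terms by subsampling comes from Hoeffding (1948); see also Wager and Athey (2018). Enumeration of programs is due to Levin (1973). The new step is to find a point of flat bias from data, by simulating nearby members of the model without knowing any conditional expectation.

## 2. Methodology

### 2.1. Background

Let $D$ indicate disease. In the true population, $D$ follows a logistic regression on a fixed number of known functions of $(X,Y)$, including a constant, and
$$Y=m(X,\beta)+\epsilon,\qquad E_{\rm true}(\epsilon\mid X)=0.$$
The distribution of $\epsilon$ may depend on every component of $X$. The disease rate $\pi_1=1-\pi_0$ is unknown.

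### 2.2. Superpopulation Model and Estimating Equations

Following Ma (2010) and Liang et al. (2018), we regard $N_0$ controls and $N_1$ cases as $N=N_0+N_1$ independent copies of $O=(X,Y,D)$ from a superpopulation. All results are stated in this framework, with the case fraction unrestricted. The model becomes
$$\mathrm{pr}(D=1\mid X,Y)=H(X,Y,\theta)=\mathrm{expit}\{\theta^{\rm T}z(X,Y)\},\qquad E\{\rho(X,Y,\theta)\mid X\}=0. \tag{2.1}$$
Here $\theta=(\alpha^{\rm T},\beta^{\rm T},\lambda)^{\rm T}\in\mathbb R^q$, where $\alpha$ is the superpopulation logistic parameter and $\lambda=\pi_1N_0/(\pi_0N_1)$. The known vector $z$ is zero outside the coordinates of $\alpha$, and
$$\rho=\kappa\,\{Y-m(X,\beta)\},\qquad \kappa=1-H+\lambda H. \tag{2.2}$$
Indeed, the true density of $(X,Y)$ is proportional to $\kappa$ times its superpopulation density.

We treat (2.1) for a general vector $\rho$ and a possibly multivariate $Y$. A *population* $P$ is a distribution together with a value of $\theta$ for which (2.1) holds. The target is
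$$\tau(P)=c^{\rm T}\theta+E_P\,\phi(X,Y),$$
with $c$ and $\phi$ known. A secondary regression coefficient has $\phi=0$. Taking $z=0$ gives ordinary conditional moment models, such as heteroscedastic and instrumental variable regression. Taking $q=0$ and $\phi\ne0$ gives problems such as the estimation of a mean with known missingness probabilities.

Put $G=-\partial\rho/\partial\theta^{\rm T}$ and $S=(D-H)z$. Let $g$ be a baseline estimating function, consisting of the $\alpha$-components of $S$ and of $A(X)\rho$ for a known matrix $A(X)$. Let $\Gamma=-E(\partial g/\partial\theta^{\rm T})$.

An *instrument* is a bounded vector function $a(X)$. With $\Gamma_a=E(G^{\rm T}a)$, its variance is
$$V(a,P)=\min_l\big\{\mathrm{var}_P(\phi+a^{\rm T}\rho+l^{\rm T}g):\ \Gamma_a+\Gamma^{\rm T}l=c\big\}. \tag{2.3}$$
Denote the minimizer by $l(a)$. The baseline variance is $V(0,P)$, and the classical bound is $V_{\rm eff}(P)=\inf_aV(a,P)$. A dimension reduction model is one way of fitting $a$.

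### 2.3. Local Risk

Risk at a single population cannot be used to compare arbitrary estimators, since a constant can have risk zero. We therefore use a finite-sample form of the criterion of Hájek (1972).

Let $\mathcal N_{N,R}(P)$ consist of the populations $Q$ whose parameter is within $RN^{-1/2}$ of that of $P$, and whose $(X,Y)$ marginal satisfies $|dQ_{XY}/dP_{XY}-1|\le RN^{-1/2}$. For a possibly randomized estimator $T$ based on $N$ observations, define
$$r_{N,R}(T,P)=\sup_{Q\in\mathcal N_{N,R}(P)}E_Q\min\big[N\{T-\tau(Q)\}^2,\ R^2\big].$$
This is nondecreasing in $R$. The neighbors must satisfy (2.1), but need not satisfy any working model.

## 3. Approach via Learned Instruments

### 3.1. Background

If $T$ were unbiased near $P$, one could read an instrument from its projection onto functions of a single observation. This fails for general $T$. For example, an estimator that is thresholded toward $\tau(P)$ can have a projection at $P$ that is nearly zero.

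Bounded local risk does imply bounded bias. We therefore move the population in a direction that increases the bias, and repeat. After a bounded number of moves no appreciable increase is possible. At that point the projection of $T$ nearly has the form of an estimating function, and its variance is still bounded by the risk.

Each move has to remain in the model. We thin the real observations, and restore the moment restriction by adding a small number of synthetic responses from a posited error distribution. Appendix A.2 gives this *conversion algorithm* in full.

### 3.2. Data Generating Mechanisms Covered

Appendix A.1 lists three conditions involving a single constant $C_0$. Condition C3 says that the baseline equations identify $\theta$ strongly and that a root-$N$ pilot estimator is available. With an unknown disease rate this is a substantive assumption. The other two conditions are mild.

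**Proposition 1.** *In model (2.2), suppose that $|z(x,y)|/(1+|y|)$, $\lambda$, $1/\lambda$, and $m$ with its first two derivatives in $\beta$ are bounded. Suppose that $E_{\rm true}(\epsilon^4\mid X)$ is bounded, and that the conditional density of $\epsilon$ is bounded below on a fixed interval around zero. Then C1 and C2 hold for $\phi=0$, fixed $c$ and bounded $A$ of fixed size.*

This allows Gaussian and centered Gamma errors multiplied by any measurable scale function of $X$ that is bounded away from zero and infinity.

### 3.3. Estimation Algorithm

For each $n$, let $\mathcal T_n$ be a nonempty list of at most $\exp(n^{1/2})$ estimators based on $n$ observations. The constants $K$, $K_1$ and $n_0$ are specified in Theorem 1 and Appendix A.6.

1. Split the data into a training part and a validation part, each of size $n_1=\lfloor N/K_1\rfloor$, and a main part. Compute the pilot $\hat\theta$ from the training part.
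2. For each $n_0\le n\le n_1/K$ and each $T\in\mathcal T_n$, run the conversion algorithm on $Kn$ training observations. Let $\mathcal A$ consist of the resulting instruments and $a=0$.
3. Compute $\hat V(a)$ and $\hat l(a)$ from (2.3), using validation sample moments at $\hat\theta$. Let $\hat a$ minimize $\hat V$ over $\mathcal A$.
4. Report
$$T^*=c^{\rm T}\hat\theta+\frac1{N-2n_1}\sum_{i\in\rm main}\{\phi+\hat a^{\rm T}\rho+\hat l(\hat a)^{\rm T}g\}(O_i,\hat\theta),\qquad \hat\sigma^2=\frac{\hat V(\hat a)}{N-2n_1}.$$

## 4. Distribution Theory

Let $\mathcal P$ be the class of populations satisfying C1–C3. There is a constant $\bar V$, depending only on $C_0$, such that $V(0,P)\le\bar V$ on $\mathcal P$. An estimator with risk above $\bar V$ is already beaten by the instrument $a=0$. Our first theorem handles all other estimators.

**Theorem 1.** *For $\delta,\gamma\in(0,1)$ there are constants $R_0=R_0(\delta)$ and $B$, depending only on $(C_0,\delta)$, and constants $K$ and $n_0$, depending only on $(C_0,\delta,\gamma)$, with the following property.*

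*Let $n\ge n_0$, let $T$ be any estimator based on $n$ observations, and let $P\in\mathcal P$. From $Kn$ observations of $P$, the conversion algorithm returns an instrument $\hat a$ with $|\hat a|\le B$. If $r_{n,R_0}(T,P)\le\bar V$, then*
$$\mathrm{pr}\big\{V(\hat a,P)\le r_{n,R_0}(T,P)+\delta\big\}\ge1-\gamma .$$
*The algorithm uses $T$ only through $O(n^4)$ evaluations. Each value $\hat a(x)$ requires $O(n^3)$ more.*

Call an interval $[2^j,2^{j+1})$ an *octave*. Let $r^*(N,P)$ be the smallest of $V(0,P)$ and the risks $r_{n,R}(T,P)$ with $n_0\le n\le N$ and $T\in\mathcal T_n$.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $R\ge R_0(\delta/4)$. There are tuning constants for $T^*$, and constants $K_2$, $N_*$ and $M$, all depending only on $(C_0,\delta,R)$, such that the following hold.*

*(a) The statistic $\{T^*-\tau(P)\}/\hat\sigma$ converges to the standard normal distribution. The convergence is uniform over the lists, the covariate dimension, and all $P\in\mathcal P$ with $V_{\rm eff}(P)\ge1/C_0$.*

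*(b) For every $P\in\mathcal P$ and every $N\ge N_*$,*
$$r_{N,R}(T^*,P)\le r^*(N/K_2,P)+\delta/2.$$

*(c) For every $P\in\mathcal P$, and every $N$ outside at most $M$ octaves,*
$$r_{N,R}(T^*,P)\le\min_{T\in\mathcal T_N}r_{N,R}(T,P)+\delta. \tag{4.1}$$

*In (b) and (c), $N\hat\sigma^2$ obeys the same bound with $P$-probability at least $1-\delta$.*

The location of the exceptional octaves may depend on $P$ and on the lists, but the bound on their number does not. No competitor has to be asymptotically normal or to come with a standard error.

The lists need not be chosen by the analyst. Let $X\in\mathbb R^p$. Consider randomized programs with rational constants, with real arithmetic counted at unit cost. Suppose that the known functions in the model, the pilot, and the moments of and draws from the posited distribution in C2 can be computed in polynomial time.

**Corollary 1.** *Fix $k$, and let $\delta$ and $R$ be as in Theorem 2. There is one estimator $T^*$, computable in time polynomial in $Np$, that satisfies Theorem 2(a) and has the following property. For every program $T$ running in time $(Np)^k$ there is a constant $M_T$ such that, for every $p$ and every $P\in\mathcal P$,*
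$$r_{N,R}(T^*,P)\le r_{N,R}(T,P)+\delta$$
*for all $N$ outside at most $M_T$ octaves.*

The polynomial bounding the running time of $T^*$ has degree larger than $k$.

## 5. A Single-Index Example

The benchmark in (4.1) cannot be replaced by $V_{\rm eff}(P)$. The phenomenon is the one described by Robins and Ritov (1997), and Theorem 1 gives a short proof.

Take $z=0$, $\rho=Y-\theta$ and $\tau=\theta$. Let $v$ be a smooth, positive, nonconstant function of period one. For nonzero $\omega\in\{0,1\}^p$, let $P_\omega$ be the population in which $X$ is uniform on $[0,1]^p$ and $Y=v(\omega^{\rm T}X)\epsilon^*$, with $\epsilon^*$ an independent standard normal variable. This is one of the error mechanisms of Liang et al. (2018, Section 3.2). Here $V_{\rm eff}(P_\omega)=(\int_0^1v^{-2})^{-1}$.

**Proposition 2.** *For every $\delta\in(0,1)$ there are positive $R$, $N'$ and $c'$, not depending on $p$, such that every estimator satisfies*
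$$\max_\omega r_{N,R}(T,P_\omega)\ge\int_0^1v^2-\delta\qquad\text{whenever }N'\le N\le c'p .$$
*The same lower bound holds for at least half of the vectors $\omega$.*

The ratio of $\int v^2$ to the classical bound can be arbitrarily large. Averaging over $\omega$ shows that every sequence of estimators, at some population, misses that bound in a number of octaves of order at least $\log p$.

## 6. Discussion

Under C1–C3, an estimating equation with a learned instrument can reproduce the first-order performance of any estimator, with a constant factor of delay in sample size. Estimators based on index, sparse or additive working models can all be placed in the lists, with no separate asymptotic analysis. Conversely, any statistical obstruction to learning instruments limits all estimators, and any computational obstruction limits all polynomial-time estimators. Damian et al. (2024) give evidence of computational obstructions in single-index models.

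The results have limits. The constants depend on the dimension of $\theta$, so linear predictors with a growing number of coefficients are not covered. Weak identification of the disease rate is excluded by C3. The constants and the running time are far too large for routine use. Finally, we do not know whether another construction can remove the exceptional octaves.

## Appendix A: Technical Arguments

### A.1. Regularity Conditions

The conditions hold for every $x$ and for every $t$ with $|t-\theta|\le1/C_0$.

**C1.** The dimensions of $\theta$, $\rho$ and $g$, and the norms of $c$ and $A(x)$, are at most $C_0$. There is a function $F(x,y)\ge1$ with $E(F^4\mid X=x)\le C_0$ such that $|z|$, $|\phi|$ and $|\rho(\cdot,t)|$ are at most $F$. The first and second derivatives of $\rho$ in $t$ exist and have norms at most $F^2$ and $F^3$.

**C2.** There are known posited distributions $\nu_t(dy\mid x)$ such that
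$$\int\rho(x,y,t)\,\nu_t(dy\mid x)=0,\qquad \Sigma_t(x)=\int(\rho\rho^{\rm T})(x,y,t)\,\nu_t(dy\mid x)\ge I/C_0 .$$
Moreover, $\nu_t(\cdot\mid x)\le C_0P(\cdot\mid x)$, and $F\le C_0$ almost surely under $\nu_t(\cdot\mid x)$.

**C3.** The eigenvalues of $\Omega=E(gg^{\rm T})$ and of $\Gamma^{\rm T}\Gamma$ are at least $1/C_0$. A given pilot estimator satisfies $E_P|\hat\theta_n-\theta|^2\le C_0/n$ for all $n$.

### A.2. Details of the Conversion Algorithm

Fix a small $\eta>0$ and an integer $K_0\ge2$. The constants $C_1,\dots,C_4$ depend only on $C_0$ and are chosen in the proofs. Put
$$J=\lceil(2\bar V^{1/2}+1)/\eta^2\rceil,\quad \Lambda=J\eta,\quad L=C_4(1+\Lambda),\quad R_0=2L,\quad B=\eta^{-1/4}.$$

**Pilot.** From $K_0n$ observations compute $\hat\theta$, and let $\hat\tau$ be $c^{\rm T}\hat\theta$ plus the sample mean of $\phi$. Let $f(d\mid x,y)$ denote the logistic probability of $D=d$. Write $\hat\rho,\hat G,\hat\nu,\hat\Sigma,\hat f$ for quantities evaluated at $\hat\theta$, and put $\hat S=S(\cdot,\hat\theta)1\{|z|\le n^{1/4}\}$. Let $\tilde T$ be $n^{1/2}(T-\hat\tau)$, computed after randomly permuting the data and then clipped to $[-L,L]$.

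**Sampler.** A *state* is a function $s(x,y)$ with $|s|\le\Lambda$, together with a vector $u\in[-\Lambda,\Lambda]^q$. Define
$$
\begin{aligned}
W(x,y',y)={}&\Lambda C_0^2\{|\hat\rho(x,y')|+q|\hat G(x,y')|\}\\
&-\hat\rho(x,y)^{\rm T}\hat\Sigma(x)^{-1}\{s(x,y')\hat\rho(x,y')-\hat G(x,y')u\}.
\end{aligned}
$$
When C2 applies at $\hat\theta$, we have $W\ge0$ for $\hat\nu$-almost every $y$. A trial takes a fresh observation $O'=(X,Y',D')$ and tosses a fair coin.

- On heads, it accepts $O'$ with probability $\{1+n^{-1/2}(s+u^{\rm T}\hat S)(O')\}/2$.
- On tails, it draws $(y,d)$ from $\hat\nu\hat f$ given $X$, and accepts $(X,y,d)$ with probability $\min\{n^{-1/2}W(X,Y',y),1\}/2$.

Let $P_{s,u}$ be the distribution of an accepted observation.

**Iteration.** Start from $(s,u)=(0,0)$ and perform at most $J$ rounds of the following steps. Random seeds are stored, so that each step defines a fixed function.

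1. Draw a pool of $K_0n$ observations from $P_{s,u}$, using at most $8K_0n$ trials.
2. Choose $n^2$ independent uniform subsets $I_b$ of the pool, each of size $n-1$. With independent seeds for $\tilde T$, put
$$\tilde\psi(o)=n^{-3/2}\sum_b\tilde T(o,O_{I_b}).$$
Let $\chi$ be $\tilde\psi-\phi$ minus its average over $n$ fresh observations. Put
$$\bar\chi(x,y)=1\{|z|\le n^{1/4}\}\sum_d\chi(x,y,d)\hat f(d\mid x,y).$$
3. Using $n$ independent seeds to generate $(y_i,d_i)$ from $\hat\nu\hat f$ given $x$, put
$$\tilde a(x)=\hat\Sigma(x)^{-1}n^{-1}\sum_i\chi(x,y_i,d_i)\hat\rho(x,y_i).$$
4. By averages over $n$ fresh observations, estimate
$$\Delta_1=E|\bar\chi-\tilde a^{\rm T}\hat\rho|,\qquad \Delta_2=E(\chi\hat S+\hat G^{\rm T}\tilde a)-c .$$
Put $\hat\Delta=\hat\Delta_1+|\hat\Delta_2|_1$.
5. If $\hat\Delta\le C_3\eta$, return $\hat a=\tilde a\,1\{|\tilde a|\le B\}$. Otherwise add $\eta(s^*,u^*)$ to the state, where $s^*=\mathrm{sign}(\bar\chi-\tilde a^{\rm T}\hat\rho)$ and $u^*=\mathrm{sign}(\hat\Delta_2)$ coordinatewise.

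If a step cannot be carried out, or no round returns, the output is $0$. The algorithm uses at most $Kn$ observations, where $K=K_0+J(8K_0+2)$. One value of $\chi$ costs $n^2$ evaluations of $T$, one value of $\tilde a$ costs $n^3$, and one round costs $O(n^4)$.

### A.3. Proof of Proposition 1

For $t$ near $\theta$, the function $\kappa$ is bounded away from zero and infinity. Its derivatives of order $j=1,2$ are $O\{(1+|y|)^j\}$. The true and superpopulation conditional densities of $Y$ therefore have bounded ratio in both directions, and C1 holds with $F$ a multiple of $1+|y|$.

Suppose the error density is bounded below on $[-2e_0,2e_0]$. Let $\nu_t$ have density proportional to $1\{|y-m(x,\beta_t)|\le e_0\}/\kappa(x,y,t)$, where $\beta_t$ is the $\beta$-component of $t$. Under $\nu_t$, the function $\rho(\cdot,t)$ has mean zero and variance bounded below. For $t$ close enough to $\theta$, the support of $\nu_t$ lies in $\{|y-m(x,\beta)|\le2e_0\}$. This gives C2. □

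### A.4. Lemmas

Unmarked expectations and norms refer to $P$, and $\phi^\circ=\phi-E\phi$. The letter $C$ denotes constants depending only on $C_0$. Order symbols may also depend on the tuning constants. They are uniform in $T$, $P$, the state and the covariate space.

**Lemma 1.** *Let $\mathcal A$ be a finite set of instruments bounded by $B$. Then $l(a)$ is uniformly bounded. If $\hat V$ and $\hat l$ are computed at $\hat\theta$ from $n$ observations independent of $(\mathcal A,\hat\theta)$, then*
$$\max_{a\in\mathcal A}\{|\hat V(a)-V(a,P)|+|\hat l(a)-l(a)|\}=O_p\big[\{\log(2|\mathcal A|)/n\}^{1/2}+|\hat\theta-\theta|\big],$$
*provided the quantity in brackets tends to zero.*

*Proof.* With $h=\mathrm{cov}(g,\phi+a^{\rm T}\rho)$,
$$l(a)=-\Omega^{-1}h+\Omega^{-1}\Gamma(\Gamma^{\rm T}\Omega^{-1}\Gamma)^{-1}(c-\Gamma_a+\Gamma^{\rm T}\Omega^{-1}h).$$
By C1 and C3, $l(a)$ and $V(a,P)$ are bounded Lipschitz functions of finitely many moments, on a fixed neighborhood of their possible values. The integrands of these moments are $O(F^2)$, and their derivatives in $\theta$ are $O(F^3)$.

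Since $EF^4\le C_0$, symmetrization and the sub-Gaussian maximal inequality bound the expected maximal sampling error at $\theta$ by a multiple of $\{\log(2|\mathcal A|)/n\}^{1/2}$. The mean value theorem accounts for $\hat\theta$. □

By Chebyshev's inequality, the event
$$|\hat\theta-\theta|\le n^{-1/2},\qquad|\hat\tau-\tau(P)|\le n^{-1/2} \tag{A.1}$$
has probability at least $1-C/K_0$. Until the end of Appendix A.5, we condition on a pilot sample satisfying (A.1), take $n$ large, and assume that $r=r_{n,R_0}(T,P)\le\bar V$.

Let $\ell_0=d\hat\nu(\cdot\mid x)/dP(\cdot\mid x)\le C_0$, and let $\ell=\ell_0\hat f/f$. Since $|\log(\hat f/f)|\le n^{-1/2}|z|$, C2 gives $\ell=\ell_0\{1+O(n^{-1/2})\}$.

One trial of the sampler produces the subprobability measure $\frac14(1+n^{-1/2}w)P$, where
$$w=s+u^{\rm T}\hat S+\ell\int\min\{W(x,y',y),n^{1/2}\}\,P(dy'\mid x).$$
Because $W\le C\Lambda F^2(x,y')$, removing the truncation changes $w$ by $O(n^{-1/2})$ uniformly. Hence
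$$w=w_0+v_{s,u}+O(n^{-1/2}),\qquad v_{s,u}=s+u^{\rm T}\hat S-\ell\,\hat\rho^{\rm T}\hat\Sigma^{-1}E(s\hat\rho-\hat Gu\mid X). \tag{A.2}$$
Here $w_0$ does not depend on the state, and $v_{s,u}$ is linear in it.

We have $\|w\|_4\le C\Lambda$ and $\|w\|_\infty=O(n^{1/4})$. Thus $dP_{s,u}/dP=1+o(1)$ uniformly, and the acceptance probability tends to $1/4$. There is also a constant $C_1$ such that $\|v_{s,u}\|_2\le C_1$ whenever $|s|\le1$ and $u\in[-1,1]^q$.

Write $E_{s,u}$ for expectation under $P_{s,u}$ and its products. Define
$$\mu(s,u)=n^{1/2}\{\tau(P)-\hat\tau\}+c^{\rm T}u+E(\phi^\circ w),\qquad b(s,u)=E_{s,u}\tilde T-\mu(s,u),$$
$$\psi(o)=n^{1/2}\{E_{s,u}(\tilde T\mid O_1=o)-E_{s,u}\tilde T\}.$$
Thus $b$ is the scaled bias and $\psi$ is the projection of $\tilde T$. The next lemma shows that the risk bound applies to the simulated data.

**Lemma 2.** *If $C_4$ is large enough, then at every state*
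$$b(s,u)^2+\mathrm{var}_{s,u}(\tilde T)\le r+o(1),\qquad\|\psi\|_2^2\le r+o(1),\qquad E\psi=o(1).$$

*Proof.* We construct a population $Q$ close to $P_{s,u}$. Put $\theta'=\theta+n^{-1/2}u$ and
$$\tilde w(x,y)=s+\ell_0\int W(x,y',y)\,P(dy'\mid x).$$
Then $|\tilde w|\le C\Lambda$. By C2,
$$E(\tilde w\hat\rho\mid X)=E(s\hat\rho\mid X)-E(s\hat\rho-\hat Gu\mid X)=E(\hat G\mid X)u.$$
A Taylor expansion, C1 and (A.1) now give, uniformly in $x$,
$$e(x):=E\{(1+n^{-1/2}\tilde w)\rho(\cdot,\theta')\mid X=x\}=O(n^{-1}).$$

The matrix $\Sigma'(x)=\int\rho(\cdot,\theta')\hat\rho^{\rm T}d\hat\nu$ equals $\hat\Sigma(x)+O(n^{-1/2})$, so its inverse is bounded. Put
$$h=1+n^{-1/2}\tilde w-\ell_0\,\hat\rho^{\rm T}(\Sigma')^{-1}e .$$
Then $E\{h\rho(\cdot,\theta')\mid X\}=0$ exactly, and $h=1+n^{-1/2}\tilde w+O(n^{-1})$ uniformly.

Let $Q_{XY}$ be proportional to $hP_{XY}$, and let $D$ follow the logistic model at $\theta'$. For large $C_4$, we have $Q\in\mathcal N_{n,R_0}(P)$.

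The second derivative of $f^{1/2}$ in $\theta$ is bounded by $|z|^2$, and $\|w\|_4=O(1)$. Therefore, in $L_2(P)$,
$$(dQ/dP)^{1/2}=1+\tfrac12n^{-1/2}(\tilde w-E\tilde w+u^{\rm T}S)+O(n^{-1}),$$
$$(dP_{s,u}/dP)^{1/2}=1+\tfrac12n^{-1/2}(w-Ew)+O(n^{-1}).$$
By C1, $\|\hat S-S\|_2=O(n^{-1/4})$, so $\|w-\tilde w-u^{\rm T}S\|_2=o(1)$. The Hellinger distance between $Q$ and $P_{s,u}$ is thus $o(n^{-1/2})$. The total variation distance between their $n$-fold products is $o(1)$.

Since $E(S\mid X,Y)=0$, the number $\mu_Q=n^{1/2}\{\tau(Q)-\hat\tau\}$ equals $\mu(s,u)+o(1)$. It lies in $[-L,L]$ for large $C_4$. Hence
$$(\tilde T-\mu_Q)^2\le\min[n\{T-\tau(Q)\}^2,4L^2],$$
and $E_Q(\tilde T-\mu_Q)^2\le r$. As $\tilde T$ is bounded, the first claim follows.

By symmetry and Bessel's inequality, $E_{s,u}\psi^2\le\mathrm{var}_{s,u}(\tilde T)$. Also $E_{s,u}\psi=0$. The other two claims follow because $dP_{s,u}/dP=1+o(1)$ uniformly. □

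**Lemma 3.** *Let $\eta\le1/(2C_1)$, $|s^*|\le1$ and $u^*\in[-1,1]^q$. If $(s,u)$ and $(s',u')=(s,u)+\eta(s^*,u^*)$ are states, then*
$$b(s',u')-b(s,u)\ge\eta\big[E\{(\psi-\phi^\circ)v_{s^*,u^*}\}-c^{\rm T}u^*\big]-C_2\eta^2-o(1),$$
*where $\psi$ is evaluated at $(s,u)$ and $C_2=\bar V^{1/2}C_1^2$.*

*Proof.* Write $v^*=v_{s^*,u^*}$ and $\zeta=dP_{s',u'}/dP_{s,u}-1$. By (A.2), $n^{1/2}\zeta=\eta(v^*-Ev^*)+o(1)$ in $L_2(P)$. Thus
$$x_n:=nE_{s,u}\zeta^2\le C_1^2\eta^2+o(1)\le1.$$

Write $\prod_i\{1+\zeta(O_i)\}=1+\sum_i\zeta(O_i)+U$. Under $P_{s,u}^n$, the remainder $U$ has mean zero and second moment $(1+x_n/n)^n-1-x_n\le x_n^2$. By Lemma 2 and the Cauchy–Schwarz inequality, $|E_{s,u}(\tilde TU)|\le C_2\eta^2+o(1)$.

The linear term contributes $n^{1/2}E_{s,u}(\psi\zeta)=\eta E(\psi v^*)+o(1)$. Finally, by (A.2), $\mu$ increases by $\eta\{c^{\rm T}u^*+E(\phi^\circ v^*)\}+o(1)$. □

**Lemma 4.** *In any round, conditionally on the earlier rounds,*
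$$\|\chi+\phi^\circ-\psi\|_2\le\eta \tag{A.3}$$
*except with probability $C/(K_0\eta^2)+o(1)$.*

*Proof.* The limit on trials is reached with probability $o(1)$, so we may treat the pool as an independent sample from $P_{s,u}$.

Averaging $\tilde T$ over its seed gives a symmetric function of $n$ observations. Write its orthogonal Hoeffding decomposition as $\sum_It_{|I|}(o_I)$, and put $\sigma_j^2=E_{s,u}t_j^2$. Then $\psi=n^{1/2}t_1$ and $\sum_{j\ge1}\binom nj\sigma_j^2\le\mathrm{var}_{s,u}(\tilde T)$.

First replace the average defining $\tilde\psi$ by the average over all subsets and seeds. After centering in $o$ under $P_{s,u}$, its difference from $\psi$ is
$$n^{1/2}\sum_{j\ge1}\frac{\binom{n-1}j}{\binom{K_0n}j}\sum_{|I|=j}t_{j+1}(o,O_I),$$
where $I$ ranges over subsets of the pool. By orthogonality, the mean square over $o$ and the pool is
$$n\sum_{j\ge1}\frac{\binom{n-1}j^2}{\binom{K_0n}j}\sigma_{j+1}^2\le\sum_{j\ge1}\frac{j+1}{K_0^{\,j}}\binom n{j+1}\sigma_{j+1}^2\le\frac{2\,\mathrm{var}_{s,u}(\tilde T)}{K_0}.$$
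Using $n^2$ random subsets and seeds adds at most $L^2/n$.

By Lemma 2 and Markov's inequality, $\tilde\psi-\psi$ is within $\eta/2$ of a constant in $L_2(P)$, except with the stated probability. On that event the empirical centering in step 2 has error $O_p(n^{-1/2})$. Together with $E\psi=o(1)$, this gives (A.3). □

### A.5. Proof of Theorem 1

Outside an event of probability $CJ/(K_0\eta^2)+o(1)$, (A.1) holds and (A.3) holds in every round. In particular $\|\chi\|_2\le C$. We work on this event.

*The algorithm stops.* Put $a_\chi=\hat\Sigma^{-1}E(\chi\ell\hat\rho\mid X)$. By (A.2),
$$E(\chi v_{s^*,u^*})=E\{s^*(\chi-a_\chi^{\rm T}\hat\rho)\}+u^{*\rm T}E(\chi\hat S+\hat G^{\rm T}a_\chi). \tag{A.4}$$
We use three approximations.

- The function $\ell\hat\rho$ is bounded, and $\tilde a$ is an unbiased Monte Carlo estimate of $a_\chi$. Hence $\|a_\chi\|_2\le C$ and $\|\tilde a-a_\chi\|_2=O_p(n^{-1/2})$.
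- On $\{|z|\le n^{1/4}\}$ we have $\hat f/f=1+O(n^{-1/4})$, and the complement has probability $O(n^{-1})$. Hence $\|\bar\chi\|_2\le C$ and $\|\bar\chi-E(\chi\mid X,Y)\|_1=o(1)$.
- The summands in step 4 have second moments $O_p(n^{1/2})$. Hence $\hat\Delta_j=\Delta_j+o_p(1)$.

With the signs chosen in step 5, (A.4) therefore gives
$$E(\chi v_{s^*,u^*})-c^{\rm T}u^*=\hat\Delta+o_p(1).$$

Take $C_3=C_1+C_2+2$. By (A.3) and Lemma 3, a round that does not return increases $b$ by at least
$$\eta(C_3\eta-C_1\eta)-C_2\eta^2-o_p(1)=2\eta^2-o_p(1).$$
Lemma 2 gives $|b|\le\bar V^{1/2}+o(1)$ at every state. By the choice of $J$, some round therefore returns, except with probability $o(1)$.

*The output has small variance.* Consider the round that returns. Except with probability $o(1)$, we have $\Delta_1+|\Delta_2|_1\le C\eta$ and $\|\tilde a\|_2\le C$. With $\rho$ evaluated at the true $\theta$, put
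$$\psi^\dagger=\phi^\circ+E(\chi\mid X,Y),\qquad e=E(\chi\mid X,Y)-\tilde a^{\rm T}\rho,\qquad\xi=\phi^\circ+\hat a^{\rm T}\rho .$$
Then $\|e\|_1\le C\eta$ and $\|e\|_2\le C$, so $\|e\|_{4/3}\le C\eta^{1/2}$ by interpolation. Also $\|\xi\|_4\le CB$.

Let $\iota=1\{|\tilde a|\le B\}$. Where $\iota=1$ we have $\xi=\psi^\dagger-e$. Hence
$$E(\iota\xi^2)\le\tfrac12E(\iota\xi^2)+\tfrac12\|\psi^\dagger\|_2^2+CB\eta^{1/2}.$$
Where $\iota=0$ we have $\xi=\phi^\circ$, and C1 gives $E\{(1-\iota)\xi^2\}\le C/B^2$. Thus
$$E\xi^2\le\|\psi^\dagger\|_2^2+C\eta^{1/4}.$$

Let $l^{\rm T}g$ be the $L_2(P)$ projection of $\chi$ onto the span of the components of $S$, so that $l$ is zero in the other coordinates. This projection is orthogonal to every function of $(X,Y)$. By Bessel's inequality, (A.3) and Lemma 2,
$$E(\xi+l^{\rm T}g)^2\le\|\chi+\phi^\circ\|_2^2+C\eta^{1/4}\le r+C\eta^{1/4}. \tag{A.5}$$

*The constraint in (2.3) can be restored.* The logistic information identity gives $\Gamma^{\rm T}l=E(\chi S)$. Since $E|\tilde a-\hat a|\le C/B$,
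$$|\Gamma_{\hat a}+\Gamma^{\rm T}l-c|\le|\Delta_2|+C/B+o(1)\le C\eta^{1/4}.$$
By C3, changing $l$ by a vector of norm at most $C\eta^{1/4}$ makes the constraint exact. With (A.5), this gives $V(\hat a,P)\le r+C\eta^{1/4}$.

Choose $\eta\le1/(2C_1)$ so that $C\eta^{1/4}\le\delta$. This fixes $R_0$ and $B$. Then choose $K_0$, and finally $n_0$, so that the total failure probability is at most $\gamma$. □

### A.6. Proofs of Theorem 2 and Corollary 1

Run the conversion algorithm with accuracy $\delta/4$ and with $\gamma=\delta/(16R^2)$; we may assume $R\ge1$. This fixes $K$ and $n_0$. Note that $\log|\mathcal A|=O(N^{1/2})$.

Let $\mathcal E$ be the event that $|\hat\theta-\theta|\le N^{-1/2}\log N$ and that the maximal error in Lemma 1 is at most $N^{-1/8}$. For fixed $K_1$, we have $P(\mathcal E)\to1$ uniformly.

Let $Q\in\mathcal N_{N,R}(P)$ have parameter $\theta'$. Condition on training and validation data in $\mathcal E$, and write $\Psi(o,t)$ for the summand in $T^*$ at parameter $t$. By (2.1), $E_Q\Psi(O,\theta')=E_Q\phi$. The first two derivatives of $\Psi$ in $t$ depend only on $(x,y)$, and are $O(F^2)$ and $O(F^3)$. Therefore
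$$E_Q\Psi(O,\hat\theta)=E_Q\phi-\{\Gamma_{\hat a}+\Gamma^{\rm T}\hat l(\hat a)+O(N^{-1/2}\log N)\}^{\rm T}(\hat\theta-\theta').$$
The vector in braces is $c+O(N^{-1/8})$. Hence the conditional bias of $T^*$ is $o(N^{-1/2})$.

The fourth moments of $\Psi$ are bounded under $P$ and $Q$, and the total variation distance between $P$ and $Q$ is $o(1)$. Replacing $(\hat\theta,\hat l)$ by $(\theta,l)$ changes $\Psi$ by $o(1)$ in $L_2(P)$. It follows that $\mathrm{var}_Q\Psi(O,\hat\theta)=V(\hat a,P)+o(1)$.

*Part (a).* Take $Q=P$ and apply the Berry–Esseen theorem conditionally.

*Part (b).* Put $K_2=2KK_1$ and $r^*=r^*(N/K_2,P)\le\bar V$. For large $N$, the set $\mathcal A$ contains $0$ and an instrument for every competitor entering $r^*$. Apply Theorem 1 to the best competitor, unless $a=0$ attains the minimum. With $P$-probability at least $1-\gamma-o(1)$, the event $\mathcal E$ holds and
$$V(\hat a,P)\le r^*+\delta/4+2N^{-1/8}. \tag{A.6}$$

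The Kullback–Leibler divergence of $Q$ from $P$ is at most $CR^2/N$. Indeed, the $(X,Y)$ marginal contributes at most $R^2/N$, and the logistic part at most $|\theta'-\theta|^2E_Q|z|^2/8$. By Pinsker's inequality, the probabilities under $P$ and $Q$ of any event determined by the first $2n_1$ observations differ by at most $CRK_1^{-1/2}$. Since the loss is bounded by $R^2$,
$$r_{N,R}(T^*,P)\le\frac{r^*+\delta/4}{1-2/K_1}+R^2(\gamma+CRK_1^{-1/2})+o(1).$$
Choosing $K_1$ and then $N_*$ large proves (b). The bound on $N\hat\sigma^2$ follows from (A.6) and $\mathcal E$.

*Part (c).* The function $r^*(\cdot,P)$ is nonincreasing and takes values in $[0,\bar V]$. Take $N_*\ge n_0$, and call $N\ge N_*$ exceptional if
$$r^*(N/K_2,P)>r^*(N,P)+\delta/2 .$$
At every other $N\ge N_*$, part (b) implies (4.1).

Let $N_{(1)}$ be the first exceptional value, and let $N_{(i+1)}$ be the first exceptional value that is at least $K_2N_{(i)}$. Then
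$$r^*(N_{(i+1)},P)<r^*(N_{(i+1)}/K_2,P)-\delta/2\le r^*(N_{(i)},P)-\delta/2 .$$
There are thus at most $1+2\bar V/\delta$ such values. Every exceptional $N$ lies in some $[N_{(i)},K_2N_{(i)})$, and each of these intervals meets at most $2+\log_2K_2$ octaves. Adding the octaves below $N_*$ proves (c). □

For Corollary 1, enumerate all programs. Let $\mathcal T_n$ consist of the first $n$ of them, each stopped with output zero if it exceeds $(np)^k$ steps. The $j$th program belongs to $\mathcal T_N$ for all $N\ge j$, so we may take $M_T=M+\lceil\log_2j\rceil$. Computing $T^*$ requires at most $N^2$ conversions and $O(N^6)$ runs of these programs in total. All its other operations take polynomial time. □

### A.7. Proof of Proposition 2

Let $\bar P$ make $X$ and $Y$ independent, with the same marginals as under each $P_\omega$. All these populations satisfy C1–C3 with a common $C_0$, with $A=1$ and the sample mean as pilot. Put $\bar v=\int_0^1v^2$. For every instrument $a$,
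$$V(a,\bar P)=\bar v\,E(a+1-Ea)^2\ge\bar v.$$

Take $R=R_0(\delta/3)$. Suppose that $r_{N,R}(T,P_\omega)<\bar v-\delta$ for at least half of the vectors $\omega$. Apply Theorem 1 with accuracy $\delta/3$ and $\gamma=1/4$, and compute $\hat V(\hat a)$ from $N$ further observations.

By Lemma 1, for large $N$ the event $\hat V(\hat a)\le\bar v-\delta/3$ has probability at least $2/3$ under each of these $P_\omega$. It has probability at most $1/6$ under $\bar P$. So, with $n=(K+1)N$, the uniform mixture of all the $P_\omega^n$ is at total variation distance at least $1/6$ from $\bar P^n$.

Let $\mathcal L_\omega=dP_\omega/d\bar P$. Distinct nonzero vectors $\omega,\omega'\in\{0,1\}^p$ are linearly independent. The fractional parts of $\omega^{\rm T}X$ and $\omega'^{\rm T}X$ are therefore independent and uniform, and $E_{\bar P}(\mathcal L_\omega\mathcal L_{\omega'})=1$.

The marginal density of $Y$ is at least a constant times $\exp\{-2y^2/(3\max v^2)\}$. Hence $C_v=E_{\bar P}\mathcal L_\omega^2$ is finite and depends only on $v$. The chi-squared divergence of the mixture from $\bar P^n$ equals $(C_v^n-1)/(2^p-1)$. For $N'\le N\le c'p$, with $c'$ small and $N'$ large, this is arbitrarily small, a contradiction. □
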